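\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Safe}{\mathcal{S}}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{The Price of a Controller in Semi-Algebraic Safety Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety of a polynomial control system can be proved by exhibiting a controller and checking the closed loop, or by a controller-free certificate built from Farkas's lemma and the Positivstellensatz. This paper shows that the cost of insisting on an explicit controller has three regimes. For one control barrier function (CBF) and unconstrained inputs, a strict certificate of degree $d$ yields a certified rational controller of degree at most $3d$. Under input constraints the cost can be exponential. We give planar linear systems with $k+2$ inputs for which the unit disc has a certificate of degree six, while switching among $M$ rational laws of degree $d$ keeps the trajectories bounded only if $Md^2=\Omega(2^k/k^2)$. Exponentially many laws suffice for every compact intersection of strictly compatible CBFs. With a constant safety margin and $n$ states, degree six can still suffice while a rational controller for the same CBF needs degree $\Omega(n^{1/8})$. For unions of two CBFs the cost exceeds every computable function. This holds for every rational polynomial system with at least six states, bounded inputs, an interior equilibrium with controllable linearization, and a drift that the inputs generically cannot cancel. One fixed union certifies an infinite family of safety constraints for a fixed initial set, yet the Lipschitz controllers that meet these constraints, when they exist, admit no computable bound on their size.
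\end{abstract}

\section{Introduction}
\label{sec:intro}
Vehicles, robots and power converters must keep their states within prescribed limits while using limited actuation. The usual way to guarantee this is to find a set of admissible states that control can make positive invariant, often described by Control Barrier Functions (CBFs) \cite{ames}. For polynomial dynamics, such a set can be verified by sum-of-squares (SOS) optimization.

There are two ways to do so. The established one searches for a polynomial or rational controller and certifies the closed loop \cite{jarvis,schneeberger}. The framework of Clark \cite{clark} eliminates the input by Farkas's lemma and certifies, without naming a controller, that a safe input exists at each boundary point. It applies to single CBFs and to their intersections and unions.

It is not obvious that eliminating the controller gains much. The elimination adds a variable for each constraint. Moreover, a compact set that satisfies the CBF conditions strictly always has a polynomial controller, so the two methods verify the same such sets when the degree is unlimited. The question is therefore quantitative: does a short controller-free certificate always conceal a short controller?

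We show that the answer depends sharply on the constraints and on the form of the set.
\begin{enumerate}
\item \emph{One CBF, unconstrained inputs.} A strict certificate can be converted to a certified rational controller by tripling its degree (Proposition \ref{prop:convert}).
\item \emph{Input constraints.} The gap can be exponential in the number of constraints, even for a planar linear system and the unit disc (Theorem \ref{thm:planar}). The lower bound allows arbitrary switching among rational laws and does not depend on the barrier function used to analyze them. An exponential upper bound holds for all compact, strictly viable intersections (Proposition \ref{prop:upper}). When the dimension grows, a superpolynomial gap for a single rational law and a given CBF persists under any constant margin (Theorem \ref{thm:margin}).
\item \emph{Unions.} Given an initial set and a safety constraint, no computable function bounds the size of the smallest safe Lipschitz controller in terms of a certificate that uses two CBFs (Theorem \ref{thm:union}). The dynamics need not be designed for this purpose. The result holds for every system satisfying Assumption \ref{ass:main}, including all controllable underactuated linear systems with rational data, six or more states and box input constraints.
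\end{enumerate}
The examples in the second regime have a growing number of inputs, and the bounds there concern explicit formulas. They do not apply to controllers that solve an optimization problem online. The third regime applies to all locally Lipschitz controllers, however they are represented.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model and background. Section \ref{sec:simple} treats single CBFs and intersections. Section \ref{sec:union} treats unions. Section \ref{sec:conclusion} gives conclusions.

\section{Related Work}
\label{sec:related}
SOS certificates of safety for closed-loop systems go back to \cite{prajna}. Conditions that avoid a controller were used for control Lyapunov functions in \cite{tan}, and for CBFs in \cite{clark,daipermenter,dai}. Unions of CBFs are studied further in \cite{jiang}, where experiments favor them over a single polynomial of high degree. We are not aware of earlier asymptotic separations between controller-free certificates and explicit safe controllers. Known degree lower bounds such as \cite{ahmadi,zhao} concern Lyapunov functions of uncontrolled systems.

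A parallel question arises in two-stage robust optimization. Affine policies can lose a polynomial factor \cite{goyal}, affine policies for the primal and dualized problems are equivalent \cite{deruiter}, and a semidefinite relaxation of the dual is at least as strong as affine policies \cite{xu}. Proposition \ref{prop:convert}(a) is the analogue of the last fact, and Proposition \ref{prop:upper} is the active-set argument of explicit predictive control \cite{bemporad}. We include both to frame the lower bounds. Our input polytopes use the folding idea of Ben-Tal and Nemirovski \cite{bental}, in a dyadic form related to \cite{yarotsky}. The additional fact we need is that their duals satisfy a quadratic identity. The averaging in Theorem \ref{thm:margin} is a form of symmetrization \cite{minsky}.

Topological necessary conditions for continuous safe control of a given set appear in \cite{kvalheim,desa}. Korda \cite{korda} proved that Lyapunov stability is undecidable by constructing vector fields that simulate a machine. In Theorem \ref{thm:union} the dynamics are given in advance and may be linear. The idea of drawing non-computability from topology is due to earlier work, including Nabutovsky's non-recursive degree bounds \cite{nabutovsky} and the undecidability of robust satisfiability \cite{franek}. Our task is to embed such a problem in the trajectories of an arbitrary underactuated system, for which we use successive input pulses in the spirit of \cite{krener}.

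\section{Model and Preliminaries}
\label{sec:model}
This section defines the systems and the two kinds of certificates, and collects the background results that we use.

\subsection{System Model and Safety Definitions}
The dynamics are
\begin{equation}
\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad u\in\U=\{u:Au\le c\},
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $f$ and $g$ are polynomial, and $A$ has $p$ rows. All data are rational and $\U$ has nonempty interior. We allow $\U=\R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\dot b=L_fb+L_gb\,u$.

A closed set is \emph{viable} if at each boundary point some admissible velocity lies in its tangent cone.

\begin{definition}
A compact set $\C=\{b_1\ge0,\ldots,b_r\ge0\}$ defined by polynomials is \emph{strictly viable} if for each $x\in\C$ there is $u\in\U$ with $\dot b_i>0$ for all $i$ such that $b_i(x)=0$. When $r=1$ we call $b_1$ a \emph{strict CBF}.
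\end{definition}

\begin{definition}
Let $\X_0\subseteq\Safe$ be compact. A locally Lipschitz controller $\mu:\R^n\to\R^m$ is \emph{safe} for $(\X_0,\Safe)$ if every closed-loop trajectory from $\X_0$ has $x(t)\in\Safe$ and $\mu(x(t))\in\U$ for all $t\ge0$. Its \emph{gain} is the larger of its supremum norm and its Lipschitz constant on $\Safe$.
\end{definition}

A \emph{rational law of degree $d\ge1$} is a map $P/Q$, where $Q$ and the entries of the vector $P$ are real polynomials of degree at most $d$.

\subsection{Certificates}
For a single polynomial $b$, introduce variables $y=(y_0,\ldots,y_p)$ and set
$$
\Theta=\begin{pmatrix}-L_gb\\A\end{pmatrix},\quad
\psi=\begin{pmatrix}L_fb\\c\end{pmatrix},\quad N=-\psi^Ty.
$$

\begin{definition}[\cite{clark}]
A \emph{controller-free certificate} for $b$ is a polynomial identity $N^{2j}+\sigma+\lambda=0$. Here $j\ge0$, $\sigma$ is a sum of SOS multiples of products of $y_0,\ldots,y_p,N$, and $\lambda$ is a sum of polynomial multiples of $b$ and of the entries of $\Theta^Ty$.
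\end{definition}

Such an identity excludes any $y\ge0$ with $\Theta^Ty=0$ and $N>0$ at a zero of $b$. By Farkas's lemma, $\Theta u\le\psi$ is then solvable there. The construction extends to unions. In particular, by \cite[Sec.~IV-B]{clark}, a finite union of sets $\{b_i\ge0\}$, with $\nabla b_i\ne0$ on $\{b_i=0\}$, is viable if and only if finitely many identities of this type exist.

\begin{definition}
A \emph{controller-based certificate} for $b$ is a rational law $P/Q$ with $Q-1$ SOS, together with an identity $Q\psi-\Theta P=\sigma+\eta b$, where $\sigma$ is a vector of SOS polynomials and $\eta$ is a vector of polynomials.
\end{definition}

The \emph{degree} of a certificate is the largest degree of any of its terms. For fixed degree, the search for either kind is a semidefinite program of polynomial size.

\subsection{Preliminary Results}
We use three classical theorems. By Warren's theorem \cite{warren}, $K\ge2$ polynomials of degree at most $D$ on $\R^2$ realize at most $(2eDK)^2$ sign patterns without zeros. By Tarski's theorem \cite{tarski}, first-order statements about real polynomials of specified degrees are decidable. By the Novikov--Boone theorem \cite{rotman}, there is a finitely presented group $\mathfrak G$ for which no algorithm decides whether a word $\omega$ equals $1$. The trivial words can be enumerated, so the nontrivial words cannot.

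The next lemma collects standard facts in the style of \cite{artstein,liu}. Appendix \ref{app:converse} contains a proof.

\begin{lemma}
\label{lem:converse}
(a) A strictly viable set $\C$ has a polynomial controller with rational coefficients that is safe for $(\C,\C)$.

(b) Let a smooth controller $\mu$ make $x^*$ asymptotically stable, and let $\X$ be a nonempty compact subset of its basin. Let $\mathcal V$ be an open set that contains the closure of the forward orbit of $\X$ and satisfies $\mu(\mathcal V)\subseteq\U$. Then there is a strict CBF $b$ with rational coefficients and $\X\subseteq\{b\ge0\}\subseteq\mathcal V$.
\end{lemma}

\section{Problem Formulation: Single CBFs and Intersections}
\label{sec:simple}
This section addresses the following problem.

\begin{problem}
Given a controller-free certificate for a strictly viable set, how large must an explicit safe controller be?
\end{problem}

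We begin with upper bounds. We then construct input polytopes with short certificates and prove two lower bounds.

\subsection{Conversions and Upper Bounds}
For unconstrained inputs, the synthesis algorithm of \cite{clark} uses the strict certificate
\begin{equation}
\label{eq:strict}
\alpha L_fb+L_gb\,\vartheta+\eta b=1+\sigma,\qquad \alpha,\sigma\text{ SOS},
\end{equation}
where $\vartheta$ is a vector of polynomials.

\begin{proposition}
\label{prop:convert}
(a) A controller-based certificate of degree $d$ yields a controller-free certificate of degree at most $d+\deg\psi+2$.

(b) Let $\U=\R^m$. If $L_fb$ and the terms of \eqref{eq:strict} have degree at most $d$, then $b$ has a controller-based certificate of degree at most $3d$.
\end{proposition}

\begin{proof}
(a) Multiplying the given identity by $Ny^T$ gives
\begin{multline*}
N^2+\big[(Q-1)N^2+Ny^T\sigma\big]\\
+\big[NP^T\Theta^Ty+Ny^T\eta\, b\big]=0.
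\end{multline*}
(b) Put $\phi=L_fb$, $Q=1+(1+\phi^2)\alpha$ and $P=(1+\phi^2)\vartheta$. Then
$$
Q\phi+L_gb\,P=(\phi+\tfrac12)^2+\tfrac34+(1+\phi^2)(\sigma-\eta b).\qedhere
$$
\end{proof}

\begin{proposition}
\label{prop:upper}
Let $\C=\{b_1\ge0,\ldots,b_r\ge0\}$ be strictly viable, and let $D$ bound the degrees of $b_i$, $L_fb_i$ and $L_gb_i$. Then $\C$ is made invariant by a continuous admissible controller that at each point equals one of at most $2^{r+p}$ rational laws of degree $2mD$.
\end{proposition}

\begin{proof}
By compactness, for large $\kappa$ the inequalities $\dot b_i\ge-\kappa b_i$ and $Au\le c$ are strictly feasible at every point of $\C$, hence near $\C$. Write them as $Hu\le h$. Their minimum-norm solution is continuous there, and every closed-loop solution from $\C$ satisfies $\dot b_i\ge-\kappa b_i$ and so stays in $\C$. By the optimality conditions, the minimum-norm solution is $H_J^T(H_JH_J^T)^{-1}h_J$ for some set $J$ of at most $m$ independent rows.
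\end{proof}

\subsection{Input Polytopes with Short Certificates}
Both lower bounds use the linear system and CBF
\begin{equation}
\label{eq:linear}
\dot x=ax-v,\qquad b(x)=1-|x|^2,\qquad 0<a\le1,
\end{equation}
where $v$ consists of the first $n$ entries of $u$. The remaining entries, which we call auxiliary, enter through the constraints.

Weight the slack of each constraint by its variable $y_i$ and write
\begin{equation}
\label{eq:lagr}
\sum_{i=1}^py_i(c-Au)_i=h-\eta^Tv+(\text{auxiliary terms}).
\end{equation}
Here $h$, $\eta$ and the coefficients of the auxiliary inputs are linear in $y$.

\begin{lemma}
\label{lem:six}
Suppose that $c\ge0$ and that, modulo the coefficients of the auxiliary inputs, $h^2-|\eta|^2$ equals a nonnegative combination $\sigma_0$ of products $y_iy_j$ and squares of linear forms. Then $b$ has a controller-free certificate of degree six. If $a<1$, then $b$ is a strict CBF.
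\end{lemma}

\begin{proof}
Up to sign, the entries of $\Theta^Ty$ are the auxiliary coefficients and the entries of $\eta-2y_0x$. Modulo these and $b$, we have $|\eta|^2\equiv4y_0^2$ and $N+h=2ay_0|x|^2\equiv2ay_0$. Squaring the last relation gives
$$
N^2+\big[2hN+\sigma_0+4(1-a^2)y_0^2\big]\equiv0.
$$
Since $c\ge0$, the form $h$ is a nonnegative combination of the $y_i$. This is therefore a certificate, and no term exceeds degree six. Taking $a=1$ shows that each unit vector $x$ has an admissible input with $x^Tv\ge1$, which gives strictness for $a<1$.
\end{proof}

The \emph{folding constraints} of depth $k$ on $(v_1,v_2,t)$ use auxiliary variables $s_1,\ldots,s_k$. With $s_0=v_1$ and $w=t+v_2$, they are $w\ge0$ and
\begin{align}
r_j^{\pm}&:=s_j+2^{-j}w\mp s_{j-1}\ge0,\quad j=1,\ldots,k,\label{eq:fold1}\\
r_0&:=t-v_2-\sum_{j=1}^k(2^{1-j}s_j+4^{-j}w)\ge0.\label{eq:fold2}
\end{align}
They imply $s_j\ge-2^{-j}w$ and $0\le w\le3t$, and so define a bounded set for fixed $t$. All of them are strict when $t>0$ and the other variables vanish.

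\begin{lemma}
\label{lem:fold}
Give $r_j^+,r_j^-,r_0,w$ the weights $\alpha_j,\beta_j,\gamma,\kappa$. The weighted sum of slacks is $ht-\eta^Tv$ plus terms in $s_1,\ldots,s_k$, where $h$ is a nonnegative combination of the weights. Modulo the coefficients of $s_1,\ldots,s_k$,
$$
h^2-|\eta|^2\equiv4\gamma\kappa+4\sum_j\alpha_j\beta_j.
$$
\end{lemma}

\begin{proof}
Put $p_j=\alpha_j+\beta_j$, $q_{j-1}=\alpha_j-\beta_j$, $q_k=0$ and $\tau=\kappa+\sum_j(2^{-j}p_j-4^{-j}\gamma)$. The weighted sum is
$$
\gamma(t-v_2)+\tau w-q_0v_1+\sum_{j=1}^k(p_j-q_j-2^{1-j}\gamma)s_j.
$$
Thus $h=\gamma+\tau$, which has nonnegative coefficients, and $\eta=(q_0,\gamma-\tau)$. Hence $h^2-|\eta|^2=4\gamma\tau-q_0^2$. From $q_j\equiv p_j-2^{1-j}\gamma$ we obtain $p_j^2-q_j^2\equiv4\gamma(2^{-j}p_j-4^{-j}\gamma)$. Summing over $j$,
$$
4\gamma(\tau-\kappa)\equiv q_0^2+\sum_j(p_j^2-q_{j-1}^2)=q_0^2+4\sum_j\alpha_j\beta_j.\qedhere
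$$
\end{proof}

We will need a particular family of weights. For $\varsigma\in\{+,-\}^k$, start from $q_k=0$ and define
$$
p_j=q_j+2^{1-j},\qquad q_{j-1}=\varsigma_jp_j,\qquad j=k,\ldots,1.
$$
By induction $2^{1-k}\le p_j\le2^{2-j}-2^{1-k}$, and $p_j$ is an odd multiple of $2^{1-k}$. The number $q_\varsigma:=q_0$ determines $\varsigma$. The $q_\varsigma$ are therefore exactly the $2^k$ odd multiples of $2^{1-k}$ in $(-2,2)$.

Take $\gamma=1$ and $\kappa=0$, give $r_j^{\varsigma_j}$ weight $p_j$, and give the opposite slack weight zero. The preceding proof shows that $\tau=q_\varsigma^2/4$, so
\begin{align}
r_0+\sum_jp_jr_j^{\varsigma_j}&=t-v_2-q_\varsigma v_1+\tfrac14q_\varsigma^2w\nonumber\\
&=h_\varsigma(t-n_\varsigma^Tv).\label{eq:facet}
\end{align}
Here $h_\varsigma=1+q_\varsigma^2/4\in[1,2]$, and $n_\varsigma$ is the unit vector at angle $2\arctan(q_\varsigma/2)$ from the positive $v_2$-axis.

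\subsection{An Exponential Gap in the Plane}
\begin{theorem}
\label{thm:planar}
Consider \eqref{eq:linear} with $n=2$ and $a=1-8^{-k}/16$. Let $\U\subset\R^{k+2}$ be given by the $2k+2$ folding constraints with $t=1$.
\begin{enumerate}
\item[(a)] The polynomial $b$ is a strict CBF with a controller-free certificate of degree six and bit size polynomial in $k$.
\item[(b)] Let $\mu_1,\ldots,\mu_M$ be rational laws of degree $d$. Suppose that from each point of the unit circle there is a bounded trajectory whose input, at almost every time, lies in $\U$ and equals some $\mu_i$ evaluated at the current state. Then
$$
Md^2\ge\frac{2^k}{240(2k+1)^2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from the explicit identities in Lemmas \ref{lem:six} and \ref{lem:fold}.

For (b), put $\epsilon=1-a$ and $\delta=2^k\epsilon=4^{-k}/16$. Consider the bounded trajectory from $n_\varsigma$, and denote time by $\tau$. Since $e^{-a\tau}n_\varsigma^Tx(\tau)\to0$, we have $\int_0^\infty e^{-a\tau}n_\varsigma^Tv\,d\tau=1$. Equivalently,
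$$
\int_0^\infty ae^{-a\tau}(1-n_\varsigma^Tv)\,d\tau=\epsilon.
$$
Hence one of the laws takes a value $u_\varsigma\in\U$ with $1-n_\varsigma^Tv\le\epsilon$. By \eqref{eq:facet}, the slacks $r_0$ and $r_j^{\varsigma_j}$ are at most $\delta$ at $u_\varsigma$.

Choose $\delta'\in(\delta,2\delta)$ different from all slacks of all the $u_\varsigma$. The \emph{pattern} of $u_\varsigma$ is the list of signs of the $2k+1$ numbers $r_0-\delta'$ and $r_j^\pm-\delta'$.

We claim that at most two sign vectors $\varsigma$ give the same pattern. Suppose that three do, and fix the input belonging to one of them. At this input, the left side of \eqref{eq:facet} lies in $[0,10\delta]$ for all three sign vectors, because $\sum_jp_j\le4$. The quadratic
$$
\phi(q)=1-v_2-qv_1+\tfrac14q^2w
$$
is thus at most $10\delta$ in absolute value at three points of $[-2,2]$ that are at least $2^{2-k}$ apart. Lagrange interpolation gives $|\phi(\pm2)|\le30\delta\,4^k<2$. This contradicts $\phi(2)+\phi(-2)=4$.

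There are therefore at least $2^{k-1}$ patterns. For a law $P/Q$ and a slack $r$, the function $Q^2\cdot(r(P/Q)-\delta')$ is a polynomial of degree at most $2d$ on $\R^2$. By Warren's theorem, each law produces at most $(4ed(2k+1))^2$ patterns. Since $2(4e)^2<240$, the bound follows.
\end{proof}

Together, Proposition \ref{prop:upper} and Theorem \ref{thm:planar} show that the worst-case size $Md^2$ for these data degrees is singly exponential in the number of constraints.

\subsection{A Gap with Constant Margin}
The margin $1-a$ in Theorem \ref{thm:planar} is exponentially small. We now fix any rational $a\in(0,1)$ and let the dimension grow.

Take inputs $v,z\in\R^n$ and $t_1,\ldots,t_{n-1}$, and put $t_0=0$ and $t_n=1$. Define $\U$ by $z_i\ge\pm v_i$ and by a separate copy of the folding constraints on each triple $(t_{i-1},z_i,t_i)$, with depth $k=\lceil\log_4n\rceil+1$. There are $O(n\log n)$ inputs and constraints. An interior point is obtained by taking $t_i=\epsilon^{n-i}$ and $z_i=\epsilon t_i$ for $i\ge1$, with $\epsilon$ small and all other inputs zero.

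\begin{theorem}
\label{thm:margin}
For \eqref{eq:linear} with this $\U$, the polynomial $b$ has a controller-free certificate of degree six and polynomial bit size, even if the drift is multiplied by $1/a$. If $n$ is a sufficiently large eighth power, then every rational law that has no pole on the unit sphere and satisfies $u\in\U$ and $\dot b\ge0$ there has degree
$$
d\ge a^{4/3}n^{1/8}/30.
$$
\end{theorem}

A search over all laws of this degree has $\exp(\Omega(n^{1/8}))$ unknowns.

\begin{proof}
\emph{The certificate.} Let $h^i$ and $\eta^i$ be the forms of Lemma \ref{lem:fold} for the $i$-th triple, and give $z_i\mp v_i$ the weights $y_i^\pm$. In \eqref{eq:lagr} we have $h=h^n$ and $\eta_i=y_i^+-y_i^-$. The coefficients of $t_{i-1}$ and $z_i$ give $\eta^i_1\equiv h^{i-1}$ for $i\ge2$, and $\eta^i_2\equiv y_i^++y_i^-$. Hence
\begin{multline*}
h^2-|\eta|^2\equiv\sum_i\big((h^i)^2-|\eta^i|^2\big)\\
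+(\eta^1_1)^2+4\sum_iy_i^+y_i^-.
\end{multline*}
Lemmas \ref{lem:fold} and \ref{lem:six} now apply, for every $a\le1$.

\emph{A bound on the inputs.} Every direction in the closed upper half-plane is within angle $2^{1-k}$ of some $n_\varsigma$. By \eqref{eq:facet}, $t_i\ge\cos(2^{1-k})(t_{i-1}^2+z_i^2)^{1/2}$. Since $\cos(2^{1-k})\ge1-1/(2n)$, every admissible input has $|v|\le|z|\le2$.

\emph{A random boundary point.} Let $n=\ell^8$, and let $P/Q$ be a law as in the statement, with $Q>0$ on the sphere. We may assume $d\le\ell$. Split the coordinates into $K=\ell^2$ blocks of size $L=\ell^6$. Put $\rho=a^2/48$ and $\varphi_0=\arcsin L^{-1/2}\le2L^{-1/2}$.

Independently choose uniform signs $\xi_1,\ldots,\xi_n$, a uniform index $i_j$ in each block $j$, and a type for each block. With probability $1-\rho$ the block is \emph{flat} and $\varphi_j=\varphi_0$. Otherwise it is \emph{tilted} and $\varphi_j$ is uniform on the circle. In block $j$ set
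$$
x_{i_j}=\frac{\xi_{i_j}\sin\varphi_j}{\sqrt K},\qquad
x_i=\frac{\xi_i\cos\varphi_j}{\sqrt{K(L-1)}}\quad(i\ne i_j).
$$
Then $|x|=1$. In a flat block $x_i=\xi_i/\sqrt n$, regardless of $i_j$. Scale $P$ and $Q$ so that $\E Q=1$. The condition $\dot b\ge0$ gives
\begin{equation}
\label{eq:need}
a\le\E[Q\,x^Tv].
\end{equation}
We bound the contributions of the two types of block separately.

\emph{Tilted blocks.} Let $J$ be their number, and let $q$ be the conditional expectation of $Q$ given the types. Each monomial involves at most $d$ blocks, so $q$ is a nonnegative polynomial of degree at most $d$ on $\{0,1\}^K$. The orthonormal product basis for this biased cube satisfies $\chi_S^2\le\rho^{-|S|}$. By Cauchy--Schwarz,
$$
(\max q)^2\le(1+K/\rho)^d\,\E q^2\le(1+K/\rho)^d\max q.
$$
Hoeffding's inequality then gives
$$
\E[Q\,1_{J>2\rho K}]\le(1+K/\rho)^de^{-2\rho^2K},
$$
which is at most $\rho$ for large $\ell$. Thus $\E[QJ]\le3\rho K$. The tilted blocks contribute at most $2\E[Q\sqrt{J/K}]\le2\sqrt{3\rho}=a/2$ to \eqref{eq:need}.

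\emph{Flat blocks.} Let $A_j(\varphi)$ be the expectation of $Q\,(z_{i_j}+\xi_{i_j}v_{i_j})$ when $\varphi_j$ is set to $\varphi$. It is a nonnegative trigonometric polynomial of degree at most $d$. Reversing $\xi_{i_j}$ shows that $A_j(-\varphi)$ is the corresponding expectation of $Q\,(z_{i_j}-\xi_{i_j}v_{i_j})$.

Let $S_j$ and $D_j$ be the half-sum and half-difference of $A_j(\varphi_0)$ and $A_j(-\varphi_0)$, and let $M_j$ be the mean of $A_j$ over the circle. Then $S_j$ and $M_j$ are the expectations of $Qz_{i_j}$ given that block $j$ is flat and tilted, respectively. From $|z|\le2$,
\begin{equation}
\label{eq:budget}
(1-\rho)\sum_jS_j\le2\sqrt{K/L},\qquad \rho\sum_jM_j\le2\sqrt K.
\end{equation}
The flat blocks contribute exactly $(1-\rho)\sqrt{L/K}\sum_jD_j$ to \eqref{eq:need}.

By the Fej\'er--Riesz theorem, $A_j=|F_j|^2$ for a polynomial $F_j$ of degree at most $d$ in $e^{\mathrm i\varphi}$. Parseval's identity and Cauchy--Schwarz give $|F_j'|\le d\sqrt{(d+1)M_j}$. Factoring the difference of squares that defines $D_j$,
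$$
D_j\le2\varphi_0\,d\sqrt{(d+1)M_jS_j}.
$$
By \eqref{eq:budget} and Cauchy--Schwarz, the flat blocks contribute at most $8d\sqrt{(d+1)/\rho}\;L^{-1/4}$. This must be at least $a/2$. Using $d+1\le2d$, we obtain $16\sqrt{96}\,d^{3/2}\ge a^2\ell^{3/2}$, which implies the claim.
\end{proof}

\section{Problem Formulation: Unions of CBFs}
\label{sec:union}
A viable union need not have a Lipschitz controller at all. We therefore let the controller use any invariant set that meets the specification, and we consider only specifications for which such a controller exists.

\begin{problem}
Suppose that a viable union $\C$ with $\X_0\subseteq\C\subseteq\Safe$ has been certified, and that a safe controller for $(\X_0,\Safe)$ exists. How large must that controller be?
\end{problem}

\begin{assumption}
\label{ass:main}
We have $n\ge6$, and \eqref{eq:dyn} has a rational equilibrium $(x^*,u^*)$ with $u^*\in\inter\U$ and controllable linearization. In addition, either
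\begin{enumerate}
\item[(a)] $\U$ is bounded and $f(x)\notin\operatorname{range}g(x)$ on an open dense set, or
\item[(b)] $Mg\equiv0$ for a constant rational $3\times n$ matrix $M$ of rank three.
\end{enumerate}
\end{assumption}

\textbf{Example 1:} Case (a) covers each rational controllable linear system with $n\ge6$, $m<n$ and inputs in a box around zero, such as a chain of six integrators. Case (b) covers a point mass in three dimensions with unconstrained acceleration.

\begin{theorem}
\label{thm:union}
Fix any system satisfying Assumption \ref{ass:main}. There exist a solid ellipsoid $\X_0$, strict CBFs $b_1$ and $b_2$, and an algorithm that maps each word $\omega$ of $\mathfrak G$ to a rational polynomial $h_\omega$ with $\Safe_\omega=\{h_\omega\ge0\}$ compact, such that the following hold.
\begin{enumerate}
\item[(a)] The viable set $\C=\{b_1\ge0\}\cup\{b_2\ge0\}$ satisfies $\X_0\subseteq\C\subseteq\{h_\omega>0\}$ for every $\omega$.
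\item[(b)] A safe controller for $(\X_0,\Safe_\omega)$ exists if and only if $\omega=1$. In that case there are a safe polynomial controller and a strict CBF $b$ with $\X_0\subseteq\{b\ge0\}\subseteq\Safe_\omega$.
\item[(c)] No computable function of $\omega$ bounds the least gain of a safe controller for all trivial $\omega$. The same holds for the least degree of such a CBF $b$.
\end{enumerate}
\end{theorem}

By (a), one fixed viability certificate serves every $\omega$. A Positivstellensatz certificate of $\C\subseteq\Safe_\omega$ can be found by trying each degree in turn, so its degree is computable. By contrast, the gain of a polynomial controller or a ReLU network is bounded by a computable function of its bit size. Part (c) therefore rules out any computable bound on that size.

The proof confines the trajectories to a short tube and closes the far end with a perforated wall. We first describe which maps from $\X_0$ to the wall can be realized by feedback, and then choose the perforation.

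\subsection{Steering Through a Tube}
Let $\mu_0$ be a rational affine controller with $\mu_0(x^*)=u^*$ that stabilizes the linearization, and put $f_0=f+g\mu_0$. Let $\mathcal D$ be a small open sublevel set of a quadratic Lyapunov function $V$ for $f_0$, with $\mu_0\in\inter\U$ on its closure. By the Kalman condition, the fields $\operatorname{ad}_{f_0}^ig_j$ span $\R^n$ at $x^*$, and hence on an open dense set.

We can find a closed ball $\mathcal N\subset\mathcal D\setminus\{x^*\}$ in that set, and rational affine coordinates $(\theta,\zeta,\zeta')\in\R\times\R^2\times\R^{n-3}$ with origin at its center, such that
\begin{equation}
\label{eq:cone}
\dot\theta\ge1+|\dot\zeta|\qquad\text{for all }x\in\mathcal N,\ u\in\U.
\end{equation}
In case (a), the compact convex set $f+g\U$ misses zero at a generic point, and we take $\theta$ to be a large multiple of a separating functional. In case (b), we take $(\theta,\zeta)$ from the rows of $M$. Then $\dot\theta$ and $\dot\zeta$ do not depend on $u$, and $\dot\theta\not\equiv0$ by controllability, so it suffices to rescale $\theta$ at a generic point.

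For $x$ near the origin, let $w=(z,\nu)\in\R^2\times\R^{n-3}$ be the point at which its $f_0$-trajectory crosses $\theta=0$. We use $(\theta,w)$ as coordinates. The nominal flow keeps $w$ constant, and \eqref{eq:cone} gives $|z-\zeta|\le|\theta|$. Write $B_s=\{|w|\le s\}$. For small rational $T>0$ and $R=10T$, define
\begin{align*}
\Omega&=[-T,4T]\times B_{2R},\\
\Delta&=\{\theta=0,\ |z|\le R,\ \nu=0\}.
\end{align*}
We choose $T$ so that $[-T,5T]\times B_{2R}\subset\inter\mathcal N$, and so that the closure $\mathcal K_\infty$ of the forward $f_0$-orbit of $\{5T\}\times B_{2R}$ misses $\Omega$. This is possible because these orbits stay in $\mathcal N$, with $\theta$ increasing, for a time independent of $T$. After that time $V$ has dropped by an amount independent of $T$.

\begin{lemma}
\label{lem:steer}
There exist rational $r\in(0,T/2]$ and $\alpha>0$, a rational solid ellipsoid $\X_0$ with $\Delta\subset\X_0\subset(-T,T)\times B_{3R/2}$, and maps $E$ and $W_0$ as follows.
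\begin{enumerate}
\item[(a)] $E$ is a computable bi-Lipschitz embedding of $\{(z,y)\in\R^2\times\R^3:|z|\le6r,\ \|y\|\le\alpha\}$ in $\R^{n-1}$, with $E(z,0)=(z,0)$ and $|E(z,y)-(z,0)|\le r$.
\item[(b)] $W_0:\X_0\to B_{3R/2}$ is continuous, and each of its values has $\nu=0$ or $|z|\ge3r$. Let $z_x$ denote the $z$-component of $W_0(x)$.
\item[(c)] Let $\Phi:\R^2\to[-\alpha,\alpha]^3$ be Lipschitz and vanish for $|z|\ge r$. Put $W_\Phi(x)=E(z_x,\Phi(z_x))$ if $|z_x|\le r$, and $W_\Phi(x)=W_0(x)$ otherwise. For every tolerance there is a smooth controller, admissible on $\mathcal D$ and equal to $\mu_0$ outside $(T,3T)\times B_R$, that takes each $x\in\X_0$ through $\{|w|\le3R/2\}$ to $\theta=3T$, arriving within that tolerance of $W_\Phi(x)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:steer}. The essential point is that $r$, $\alpha$ and $\X_0$ do not depend on the Lipschitz constant of $\Phi$, even when there is only one input.

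\subsection{Encoding a Word}
Put $\rho=r/5$ and $y^\sharp=(0,0,-3\alpha/4)$, and define subsets of $\R^2\times\R^3$ by
\begin{align*}
\F^1&=\{2\rho\le\|z\|\le3R,\ \|y\|\le\alpha/4\},\\
\F^2&=\{\|z\|\le3R,\ \|y-y^\sharp\|\le\alpha/4\}.
\end{align*}

\begin{lemma}
\label{lem:word}
From $\omega$ one can compute a rational $\epsilon_\omega>0$ and a compact rational polyhedral set $\F_\omega$, with $\F^1\cup\F^2\subseteq\F_\omega\subseteq\{\|y\|\le\alpha\}$, such that the following hold.
\begin{enumerate}
\item[(a)] $\F_\omega$ contains $(z,0)$ whenever $\rho\le\|z\|\le3R$.
\item[(b)] If $\omega=1$, there is a Lipschitz map $\Phi$, vanishing for $\|z\|\ge\rho$, whose graph over $\{\|z\|\le\rho\}$ lies in $\F_\omega$.
\item[(c)] If $\omega\ne1$, the circle $\{|z|=R,\ y=0\}$ is not contractible in the closed $\epsilon_\omega$-neighborhood $\F_\omega^+$ of $\F_\omega$.
\end{enumerate}
\end{lemma}

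The proof is in Appendix \ref{app:word}.

\subsection{Proof of Theorem \ref{thm:union}}
\emph{Step 1: Coordinates on the wall.} Extend $E^{-1}$ to a Lipschitz map $\widetilde E:\R^{n-1}\to\R^5$. Let $\chi$ be a smooth cutoff equal to one on $B_{2r}$ and zero outside $B_{3r}$. Define
$$
\Pi(w)=\chi(w)\widetilde E(w)+(1-\chi(w))(z,0).
$$
This map is Lipschitz. It satisfies $\Pi(E(z,y))=(z,y)$ for $|z|\le r$, and $\Pi(w)=(z,0)$ if $\nu=0$ or $|z|\ge3r$. Therefore
\begin{equation}
\label{eq:graph}
\Pi(W_\Phi(x))=(z_x,\Phi(z_x))\qquad(x\in\X_0).
\end{equation}

\emph{Step 2: The fixed union.} Let $\mathcal O$ be the compact set formed by the side $[-T,4T]\times\partial B_{2R}$ of $\Omega$ and the points $(4T,w)\in\Omega$ with $\Pi(w)\notin\inter(\F^1\cup\F^2)$. Cover $\X_0$ by the compact sets
$$
\X^1=\{\|z_x\|\ge3\rho\},\qquad \X^2=\{\|z_x\|\le3\rho\}.
$$
For $\X^1$, apply Lemma \ref{lem:steer} with $\Phi=0$. For $\X^2$, use a map $\Phi$ equal to $y^\sharp$ on $\{\|z\|\le3\rho\}$, which lies inside $\{|z|<r\}$.

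By \eqref{eq:graph}, for small tolerance the trajectories from $\X^i$ cross $\theta=4T$ with $\Pi(w)\in\inter\F^i$. They then enter $\mathcal K_\infty$ and converge to $x^*$. Lemma \ref{lem:converse}(b), with $\mathcal V=\mathcal D\setminus\mathcal O$, gives strict CBFs $b_1$ and $b_2$. The resulting union $\C$ is viable, contains $\X_0$ and misses $\mathcal O$.

\emph{Step 3: The safety constraints.} Fix a finite union $\mathcal P$ of closed rational boxes that misses $\mathcal O$ and contains $\C$, $\mathcal K_\infty$ and $[-T,3T]\times B_{3R/2}$. Put
\begin{align*}
Y_\omega={}&E(\F_\omega\cap\{\|z\|\le\rho\})\\
&\cup\{w\in B_{3R/2}:\nu=0,\ \|z\|\ge\rho\}\\
&\cup\{w\in B_{3R/2}:|z|\ge3r\},
\end{align*}
and $\mathcal K_\omega=\mathcal P\cup([3T,5T]\times Y_\omega)$. By Step 1, $\Pi(Y_\omega)\subseteq\F_\omega$.

The set $\mathcal P$ has positive distance from $\mathcal O$, and both $\Pi$ and the coordinate change have fixed Lipschitz constants. We can therefore compute $\delta_\omega>0$ such that the $\delta_\omega$-neighborhood of $\mathcal K_\omega$ has the following property:
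\begin{quote}
$(*)$ It misses the side of $\Omega$, and each of its points $(4T,w)\in\Omega$ has $\Pi(w)\in\F_\omega^+$.
\end{quote}
The coordinate change and $E$ are computable, so $\mathcal K_\omega$ can be approximated to any accuracy by finite unions of rational boxes. Compute such a union that contains $\mathcal K_\omega$ and lies within $\delta_\omega/2$ of it. Then search for a rational polynomial $h_\omega$ that is positive on this union and negative at distance $\delta_\omega/2$ or more from it. One exists by the approximation argument in Appendix \ref{app:converse}, and each candidate can be tested by Tarski's theorem. The set $\Safe_\omega$ is compact and satisfies $(*)$. This proves (a).

\emph{Step 4: Trivial words.} Let $\omega=1$, and take $\Phi$ from Lemma \ref{lem:word}(b). Then $W_\Phi(\X_0)\subseteq Y_\omega$. For small tolerance, the controller of Lemma \ref{lem:steer} drives $\X_0$ to $x^*$, and the closure of its forward orbit lies in $\mathcal D\cap\{h_\omega>0\}$. Lemma \ref{lem:converse} gives the strict CBF and the polynomial controller.

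\emph{Step 5: A safe controller contracts the circle.} Let $\mu$ be safe for $(\X_0,\Safe_\omega)$. By \eqref{eq:cone} and $(*)$, the trajectory from each $x\in\Delta$ stays in $\Omega$ until it reaches a point $(4T,H(x))$. This takes time at most $4T$, and $\Pi(H(x))\in\F_\omega^+$.

Gr\"onwall's inequality bounds the separation of two such trajectories. Since $\dot\theta\ge1$, it also bounds the difference of their arrival times. Thus $\Pi\circ H$ is Lipschitz, with a constant computable from $\omega$ and any integer bound on the gain of $\mu$.

Along the trajectory, $\zeta$ changes by at most $4T$, so $z$ changes by at most $8T$. If $x\in\partial\Delta$, the segment between the initial and final values of $z$ therefore lies in $\{3r\le|z|\le2R\}$. There $\Pi(w)=(z,0)\in\F^1$. Attach these segments to $\Pi\circ H$ as a collar. The result is a Lipschitz map from the unit disc to $\F_\omega^+$ with boundary values $q\mapsto(Rq,0)$. We call such a map a \emph{filling}. By Lemma \ref{lem:word}(c), $\omega=1$. This completes the proof of (b).

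\emph{Step 6: No computable bounds.} Suppose that the gain had a computable bound. Step 5 would give a computable integer $\Lambda(\omega)$ such that $\omega=1$ if and only if a $\Lambda(\omega)$-Lipschitz filling exists.

Enumerate the rational points of the closed unit disc, which are dense both in the disc and in its boundary. For each $j$, use Tarski's theorem to test whether the first $j$ points have a $\Lambda(\omega)$-Lipschitz map to $\F_\omega^+$ with the required boundary values. If every test succeeds, a diagonal subsequence converges and extends to a filling. Hence some test fails exactly when $\omega\ne1$. This would enumerate the nontrivial words, which is impossible.

Finally, for given $d$, Tarski's theorem decides whether a strict CBF of degree at most $d$ satisfies $\X_0\subseteq\{b\ge0\}\subseteq\Safe_\omega$. By Lemma \ref{lem:converse}(a) and part (b), any such CBF implies $\omega=1$. A computable degree bound would thus decide the word problem. \hfill$\square$

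\section{Conclusions}
\label{sec:conclusion}
We compared controller-free certificates of safety with explicit controllers. For one CBF and unconstrained inputs, a strict certificate contains a rational controller of comparable degree. Under polytopic input constraints, a certificate of degree six can replace exponentially large piecewise rational controllers, and a superpolynomial gap for single rational laws survives a constant margin. For unions, the gap to Lipschitz controllers has no computable bound on any system satisfying Assumption \ref{ass:main}. For those systems it also follows that no terminating algorithm finds a single strict CBF between a given initial set and a given safe set whenever one exists. We have not determined the best exponent in Theorem \ref{thm:margin}, nor whether Theorem \ref{thm:union} holds with fewer than six states.

\appendices
\section{Proof of Lemma \ref{lem:converse}}
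\label{app:converse}
(a) At each $x\in\C$ choose $u\in\inter\U$ satisfying the strict inequalities for the active constraints. On a neighborhood of $x$, these inequalities persist and no other constraint becomes active. A partition of unity gives a continuous map $\C\to\inter\U$ with $\dot b_i>0$ on $\C\cap\{b_i=0\}$. Any sufficiently close rational polynomial has the same properties and makes $\C$ invariant.

(b) Let $\varphi_t$ be the closed-loop flow, and let $\mathcal K$ be the closure of the forward orbit of $\X$. This set is compact and forward invariant, and it contains $x^*$. Choose a compact neighborhood $\mathcal V'$ of $\mathcal K$ within both $\mathcal V$ and the basin. Let $q\ge0$ be smooth, zero near $\mathcal K$ and positive on $\partial\mathcal V'$. Define
$$
W(x)=\int_0^\infty e^tq(\varphi_t(x))\,dt.
$$
Locally in the basin, the integrand vanishes after a fixed time, so $W$ is smooth. It vanishes on $\mathcal K$, is positive on $\partial\mathcal V'$, and satisfies $\dot W=-W-q$.

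Take $0<\kappa<\min_{\partial\mathcal V'}W$. On $\mathcal V'$, the function $\kappa-W$ has positive derivative along the flow at each of its zeros. Modify it away from $\{x\in\mathcal V':W\le\kappa\}$ to obtain a smooth function on $\R^n$ that is negative outside this set.

Choose a rational $\varrho$ with $\mathcal V'\subset\{|x|<\varrho\}$. Approximate the function in $C^1$ on $\{|x|\le2\varrho\}$ by a rational polynomial, and subtract $(|x|/\varrho)^{2j}$. For a close approximation and large $j$, the result is the required strict CBF. \hfill$\square$

\section{Proof of Lemma \ref{lem:steer}}
\label{app:steer}
\emph{Normal form.} Let $f_0^\theta$ and $g^\theta$ be the $\theta$-components of $f_0$ and $g$. For small $v\in\R^m$, the input
$$
u=\mu_0+\frac{v}{1-g^\theta v/f_0^\theta}
$$
is admissible on $\mathcal N$. It gives
\begin{equation}
\label{eq:normal}
\frac{dw}{d\theta}=G(\theta,w)v,\qquad G=\frac1{f_0^\theta}\frac{\partial w}{\partial x}g.
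\end{equation}
The columns of $G(\theta,0)$ span $\R^{n-1}$ as $\theta$ ranges over any open interval. Otherwise some nonzero linear function $\phi$ of $w$ would have $L_{g_j}\phi=0$ along a nominal arc for every $j$. Since $L_{f_0}\phi\equiv0$, differentiation along the arc would show that $d\phi$ annihilates every $\operatorname{ad}_{f_0}^ig_j$, contrary to the choice of $\mathcal N$.

\emph{Pulses.} Choose $n-3$ distinct times $\theta_i\in(T,2T)$ and input indices $j_i$ such that the vectors $G_i=G(\theta_i,0)e_{j_i}$ are independent modulo the plane $\{\nu=0\}$. Since $n\ge6$, we can choose a second group of three times in $(2T,3T)$ with the same property. Surround the times by short disjoint rational intervals $I_i$.

Let $W^-(\theta;z,y)$, for $\theta\le2T$ and $y\in\R^{n-3}$, solve \eqref{eq:normal} with value $(z,0)$ at $2T$. The input is $v=y_ie_{j_i}$ on the intervals of the first group and zero elsewhere. Define $W^+$ in the same way for $\theta\ge2T$ and $y\in\R^3$, using the second group. Let $\lambda_i(\theta)$ be the length of the part of $I_i$ between $\theta$ and $2T$.

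On the convex domain $|z|\le6r$, $\|y\|\le\alpha$, variation of constants gives
\begin{align*}
\partial_zW^\pm&=\begin{pmatrix}I_2\\0\end{pmatrix}+o(1),\\
\partial_{y_i}W^\pm&=\pm\lambda_i(\theta)\big(G_i+o(1)\big).
\end{align*}
The errors tend to zero uniformly as $r$, $\alpha$ and the interval lengths tend to zero. Fix these small enough. Integrating along segments and using independence, we obtain $c_0>0$ with
\begin{multline}
\label{eq:inject}
|W^\pm(\theta;z,y)-W^\pm(\theta;z',y')|\\
\ge c_0\Big(|z-z'|+\sum_i\lambda_i(\theta)|y_i-y_i'|\Big).
\end{multline}
Decrease $\alpha$ so that inputs with $|v|\le\alpha$ are admissible and move $w$ by at most $r$ over $[T,3T]$. Then $E=W^+(3T;\cdot,\cdot)$ satisfies (a). It is computable because it is a composition of flows of rational vector fields over fixed rational intervals.

The map $W^-(T;\cdot,\cdot)$ is injective between sets of dimension $n-1$ and fixes each $(z,0)$. By invariance of domain and compactness, its image contains $\{|z|\le5r,\ |\nu|\le\delta_0\}$ for some $\delta_0>0$. Let $\X_0$ have semi-axes $R$ in the $\zeta$-directions. Take its other semi-axes so small that it lies in $\{|\theta|<T,\ |w|\le1.1R,\ |\nu|\le\delta_0\}$.

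\emph{Feedback.} On $I_i$ we use a feedback of the form
\begin{multline}
\label{eq:feedback}
v(\theta,w)=\chi(w)\operatorname{sat}\Big(\min_{(z,y)\in Z}\big[y_i\\
+L|w-W^\pm(\theta;z,y)|\big]\Big)e_{j_i},
\end{multline}
where $\operatorname{sat}$ clips to $[-\alpha,\alpha]$ and $\chi$ is a smooth cutoff with values in $[0,1]$. Outside the intervals we set $v=0$.

For the first group, let $Z$ be the whole parameter domain and $L=1/(c_0\lambda_i(\theta))$. Let $\chi$ equal one on $B_{7r}$ and zero outside $B_{8r}$. By \eqref{eq:inject}, the minimum equals $y_i$ at $w=W^-(\theta;z,y)$. Every curve $W^-$ is thus a closed-loop solution.

The constant $L$ is locally bounded on $I_i$ except at its right endpoint, so solutions are unique in forward time. Let $W_0(x)$ be the position at $\theta=2T$. Initial points with $|z|\le5r$ follow curves $W^-$ and arrive with $\nu=0$. All others arrive with $|z|\ge4r$. Bounded speed and forward uniqueness give continuous dependence on $x$. This proves (b).

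For the second group, let $Z$ be the graph of $\Phi$ over $\{|z|\le6r\}$ and $L=\operatorname{Lip}(\Phi)/c_0$. Let $\chi$ equal one on $B_{2r}$ and zero outside $B_{3r}$. By \eqref{eq:inject}, the minimum equals $\Phi_i(z)$ on the curve $W^+(\theta;z,\Phi(z))$. This curve stays in $B_{2r}$ if $|z|\le r$, and is constant otherwise. It is therefore the unique closed-loop solution from $(z,0)$. Points with $|z|\ge3r$ do not move. Hence each $x\in\X_0$ arrives exactly at $W_\Phi(x)$.

\emph{Smoothing.} Mollify \eqref{eq:feedback} in $(\theta,w)$. The mollified feedbacks are bounded by $\alpha$ and supported in the interior of $[T,3T]\times B_R$. They converge locally uniformly except at finitely many values of $\theta$. By the Arzel\`a--Ascoli theorem and dominated convergence, their solutions have subsequences converging to solutions under \eqref{eq:feedback}. Forward uniqueness and compactness of $\X_0$ make the convergence uniform in the initial point. All these solutions satisfy $|w|\le1.1R+r<3R/2$. This proves (c). \hfill$\square$

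\section{Proof of Lemma \ref{lem:word}}
\label{app:word}
\emph{The presentation.} We may assume that each relator of $\mathfrak G$ is a product of distinct generators in increasing order. To arrange this, add a generator $\bar a$ and the relator $a\bar a$ for each generator $a$, with the convention $\bar{\bar a}=a$. Write each original relator as a positive word $a_1\cdots a_j$. Replace it by $\bar a_1c_1,\ldots,\bar a_jc_j$ and $c_1\cdots c_j$, where the $c_i$ are new generators placed last. Let $l$ be the resulting number of relators.

Let $H\subset\R^2\times\{0\}$ be a rectangle containing $0$, with a row of square holes, one for each generator. Its fundamental group is free on the standard loops around the holes. An increasing product of these loops is freely homotopic to a simple polygon, namely the boundary of a comb enclosing the corresponding holes. Let $D_j$ be the cone with apex $(0,0,1)$ over the polygon for relator $j$. Then $H\cup D_j$ is $H$ with a disc attached along that relator.

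\emph{The polyhedral set.} Let $\gamma:[0,1]\to H$ be a rational polygonal loop at $0$ that represents $\omega$. Let $\Psi:[0,1]^2\to\R^2\times\{0\}$ be rational and piecewise linear, with $\Psi(1,\cdot)=\gamma$ and $\Psi=0$ on the other three sides. Over the rectangle $Z_0=[0,2l+1]\times[0,1]$, form the \emph{core}
\begin{multline*}
\operatorname{graph}\Psi\ \cup\ \big([1,2l+1]\times[0,1]\times H\big)\\
\cup\ \bigcup_{j=1}^l\big([2j,2j+1]\times[0,1]\times D_j\big).
\end{multline*}
The graph of $\Psi$ deformation retracts to its edge over $z_1=1$, and the thickened discs are disjoint. By van Kampen's theorem, the core has fundamental group $\mathfrak G$. The loop $\partial Z_0\times\{0\}$ represents $\omega$ up to inversion and conjugation.

Map $Z_0$ affinely onto $\{\|z\|\le\rho\}$, and scale $y$ so that $\|y\|\le\alpha$ on the core. Let $\F_\omega$ be the union of the core, the annulus $\{\rho\le\|z\|\le3R,\ y=0\}$, $\F^1$ and $\F^2$. Part (a) holds by definition.

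The core has $y_3\ge0$, so $\F^2$ is a separate component. The other component deformation retracts to the core, taking the circle in (c) to a loop that represents $\omega$ up to inversion and conjugation. Compute a rational triangulation of a large cube in which $\F_\omega$ is a full interior subcomplex. Its open simplicial neighborhood retracts to $\F_\omega$ \cite{rourke}. Choose $\epsilon_\omega$ smaller than the distance from $\F_\omega$ to the complement of that neighborhood. This proves (c).

\emph{The graph.} Let $\omega=1$, and let $N_j$ be the normal closure of relator $j$ in the free group. The normal closure of all the relators is the product $N_1\cdots N_l$. Hence $\omega=n_1\cdots n_l$ with $n_j\in N_j$.

Choose polygonal loops $\gamma_j$ in $H$ representing $n_{j+1}\cdots n_l$, with $\gamma_0=\gamma$ and $\gamma_l\equiv0$. The loops $\gamma_{j-1}$ and $\gamma_j$ are joined by a piecewise linear based homotopy in $H\cup D_j$. In the coordinates of $Z_0$, define $\Phi$ to be $\Psi$ for $z_1\le1$, the loop $\gamma_{j-1}(z_2)$ for $z_1\in[2j-1,2j]$, and the $j$-th homotopy for $z_1\in[2j,2j+1]$. This map is piecewise linear, vanishes on $\partial Z_0$, and has its graph in the core. Rescaling and extending by zero proves (b). \hfill$\square$

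\end{document}
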